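# One Negative Beta: A Sharp Threshold for Holdings in the Single-Index Markowitz Problem.

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investor who may not sell short and who asks for expected return $\mu$ solves

$$
\begin{aligned}
&\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\
&\langle x,\alpha\rangle\ge\mu,\quad \langle x,\mathrm e\rangle=1,\quad x\ge 0,
\end{aligned}\tag{1}
$$

where $\mathrm e=(1,\dots,1)$. In this paper a *market* is always a single-index market, so $\Sigma=\sigma^2\beta\beta^\top+\Delta$ with $\Delta=\operatorname{diag}(\delta_i^2)$ and $\sigma,\delta_i>0$.

Without the return constraint, the assets held are cut off from a ranking by beta. See Clarke et al. (2011) and Qi (2021) for positive betas, and Kercheval and Sowunmi (2026) for arbitrary signs. The note *Analytic Solutions to the Markowitz Problem* (2021) treats (1) by passing from a ranking to a plane. Assets become lines, investors become points, and holdings are read off the arrangement. We determine when the arrangement can be replaced by a simple combinatorial rule.

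A *table* is a 0/1 matrix with $m$ rows (investors) and $p$ columns (assets). A market *realizes* it if each row is the indicator of the support of the solution of (1) for some $\mu$. The answer changes with the first negative beta.

- **No negative beta.** A table is realizable exactly when it has no zero row and its rows can be ordered so that the ones in each column are consecutive. A realizing market can then be computed in polynomial time.
- **One negative beta.** Realizability is $\exists\mathbb R$-complete. Moreover, some tables are realized by rational markets of this kind, but by no rational market with fewer than $2^{cp}$ bits, where $c>0$ is a constant.

Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the real solvability of polynomial equations and inequalities. So unless $\mathrm{NP}=\exists\mathbb R$, no rule checkable in polynomial time describes the possible holdings, even with the help of a short certificate. The bound on the number of bits is unconditional.

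These are worst-case lower bounds on describing which solutions occur. They do not concern solving one given instance of (1), which takes linearly many arithmetic operations (Megiddo and Tamir, 1993).

## 2. Nonnegative betas

We use the formula of the 2021 note in homogeneous form. For $\ell\ge0$ and $\eta,\theta\in\mathbf R$, consider

$$
w=\Delta^{-1}(\ell\alpha+\eta\mathrm e-\theta\beta)_+,\qquad \theta=\sigma^2\langle\beta,w\rangle. \tag{2}
$$

This says that $w\ge0$ and $\Sigma w\ge\ell\alpha+\eta\mathrm e$, with equality on the support of $w$. By the KKT conditions, every solution of (1) is such a $w$. Conversely, if $w\ne0$ satisfies (2), then $x=w/\langle w,\mathrm e\rangle$ solves (1) for $\mu=\langle x,\alpha\rangle$.

When $\ell=1$ we write $\rho$ for $\eta$, and we draw $\rho$ horizontally. An asset with $\beta_i>0$ is then held exactly when $(\rho,\theta)$ is strictly below the line $L_i(\rho)=(\alpha_i+\rho)/\beta_i$. Every line of positive slope arises in this way.

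**Theorem 2.1.** *A table is realized by a market with $\beta\ge0$ if and only if it has no zero row and its rows can be ordered so that the ones in each column are consecutive. In that case a realizing market with $\sigma=1$ and $\delta=\beta>0$ can be computed in polynomial time.*

The condition can be tested, and an order found, in linear time (Booth and Lueker, 1976).

## 3. Finding the market

We first prove necessity. If $\beta\ge0$, the function

$$
\theta-\sigma^2\sum_i\frac{\beta_i}{\delta_i^2}(\ell\alpha_i+\eta-\theta\beta_i)_+
$$

is concave in $(\ell,\eta,\theta)$ and increases in $\theta$ with slope at least $1$. Its zero $\theta=\Theta(\ell,\eta)$ is therefore convex and positively homogeneous. Hence the pairs $(\ell,\eta)$ with $\ell\ge0$ and $\ell\alpha_i+\eta-\beta_i\Theta>0$ form a convex cone that omits the origin. Ordering the investors by the angle of $(\ell,\eta)$ makes the ones in every column consecutive. No row is zero, because $\langle x,\mathrm e\rangle=1$.

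For sufficiency, delete repeated rows and set the zero columns aside.

**Assumptions.**

1. Rows $1,\dots,m$ are distinct and nonzero. We add a zero row with index $0$.
2. Column $i$ has its ones in rows $j_i,\dots,k_i$.

**Claim 1.** The columns can be numbered so that, whenever $k_i<m$, the rows $j_i-1,\dots,k_i+1$ do not all agree on columns $1,\dots,i-1$.

*Proof of claim 1.* Number the columns with $k_i=m$ first, and continue greedily. Suppose this gets stuck. Take a maximal run of rows that agree on the numbered columns and include the rows $j_i-1,\dots,k_i+1$ of some unnumbered column. An unnumbered column with a one in this run has all its rows $j_i-1,\dots,k_i+1$ in the run, so it vanishes on the first and last rows of the run. These two rows are then equal, a contradiction. ∎

**Notations.**

1. $a_i=j_i-\frac12-\frac{i}{2p+2}$. Also $b_i=k_i+\frac12+\frac{i}{2p+2}$ if $k_i<m$, and $b_i=m+1$ otherwise. By claim 1, if $k_i<m$ then $(a_i,b_i)$ contains some $a_{i'}$ or $b_{i'}$ with $i'<i$.
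2. $G$ consists of $0$, $m+1$ and all $a_i,b_i$.
3. $\mathcal C$ is the compact convex set of convex functions $f:G\to[0,1]$ with $f(0)=0$ and $f(m+1)=1$.
4. For $f\in\mathcal C$, $L_i$ is the affine function agreeing with $f$ at $a_i$ and $b_i$, and $\Theta(\rho)$ is the unique solution of

$$
\Theta(\rho)=\sum_i\big(L_i(\rho)-\Theta(\rho)\big)_+. \tag{3}
$$

As above, $\Theta$ is convex and nonnegative. Since $L_i(0)\le0$ and $L_i(m+1)\le1$, we have $\Theta(0)=0$ and $\Theta(m+1)<1$. Restricting $\Theta$ to $G$ and raising its last value to $1$ thus defines a continuous map $\mathcal C\to\mathcal C$. Let $f$ be a fixed point, which exists by Brouwer's theorem.

**Claim 2.** On $[0,m+1)$, we have $L_i>\Theta$ exactly on $(a_i,b_i)$. Moreover, $\Theta$ is not affine near $a_i$, nor near $b_i$ when $k_i<m$.

> Each asset bends the curve enough to make room for the later ones.

*Proof of claim 2.* We use induction on $i$. The function $L_i-\Theta$ is concave and vanishes at $a_i$. If $k_i=m$, it is positive at $b_i$. Otherwise it vanishes at $b_i$ and, by induction, is not affine on $(a_i,b_i)$. In both cases the first assertion follows.

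Suppose $\Theta$ were affine near one of the stated endpoints. All terms of (3) would be convex there, with an affine sum, so each would be affine. But term $i$ is zero on one side of the endpoint and positive on the other. ∎

Since $\Theta$ is nondecreasing on $[0,m+1]$, claim 2 shows that each $L_i$ has positive slope. Define $\alpha_i,\beta_i$ by $L_i(\rho)=(\alpha_i+\rho)/\beta_i$, and put $\delta_i=\beta_i$ and $\sigma=1$. Then (3) is (2), and the point $(j,\Theta(j))$ realizes row $j$. A zero column is given $\alpha_i=-m$ and $\beta_i=\delta_i=1$.

Finally, $f$ solves

$$
f(t)=\sum_{i:\,a_i<t<b_i}\big(L_i(t)-f(t)\big),\qquad t\in G\setminus\{m+1\}.
$$

Each $L_i(t)$ here is a known convex combination of $f(a_i)$ and $f(b_i)$. The system is therefore linear and strictly diagonally dominant, and it gives $f$ in polynomial time. This proves Theorem 2.1.

## 4. Adding one negative beta

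A market is *rational* if $\sigma^2$ and all $\alpha_i,\beta_i,\delta_i^2$ are rational. Its *size* is their total bit length.

**Theorem 4.1.**

*(a) Deciding whether a table is realized by a market with exactly one negative beta is $\exists\mathbb R$-complete.*

*(b) There is $c>0$ such that, for all large $p$, some table with $p$ columns and at most $p$ rows is realized by a rational market with exactly one negative beta, while every rational market realizing it has size at least $2^{cp}$.*

We use the theorem of Mnëv (1988) and Shor (1991) in the following form (see Matoušek, 2014): *given an orientation, clockwise or counterclockwise, for every triple of $n$ labels, it is $\exists\mathbb R$-complete to decide whether some points in the plane have these orientations.*

Basri et al. (2009) and Bhangale and Kopparty (2015) deduced hardness for unrestricted tables of points and half-planes. Hoffmann and Merckx (2018) proved hardness when the order of the slopes spanned by the points is prescribed. Our difficulty is that investors cannot be placed freely. They lie on the curve (2), which a single negative beta bends the wrong way only once. We therefore need hardness for points on two convex chains, which to our knowledge is new.

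**Notations.**

1. A *drawing* of a 0/1 matrix assigns points with strictly increasing $\rho$ to the rows, and nonvertical lines to the columns. A point must be strictly below a line when the entry is $1$, and strictly above it when the entry is $0$.
2. A *cup* is a left-to-right sequence of points whose successive slopes strictly increase.
3. A *system* is a list of $r\ge1$ ordered triples of distinct labels in $\{1,\dots,n\}$. A *solution* is a choice of points $(u_i,v_i)$ making every listed triple $(a,b,c)$ clockwise:
$$
D(a,b,c):=u_av_b+u_bv_c+u_cv_a-u_av_c-u_bv_a-u_cv_b<0 .
$$
4. A *guide* is a pair of linear orders on the labels. A solution *follows* it if the $u_i$ strictly increase in the first order and the $v_i$ in the second.

**Lemma 4.2.** *From a system and a guide one can compute in polynomial time a matrix $A$ with $O(n+r)$ rows and columns, whose rows are split into a left part and a right part, with the following properties.*

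*(i) If some solution follows the guide, then $A$ has a drawing in which both parts are cups.*

*(ii) Every drawing of $A$ yields a solution, each coordinate of which is a fixed rational function of at most six points of the drawing.*

## 5. Proof of the lemma

We write each determinant $D$ as a product of affine maps of the vertical axis, obtained by projecting to and from a horizontal line. The two cups squeeze the vertical axis between them, so order along it is enforced exactly. Only one cup runs along the horizontal line, and that cup may bend. Claim 6 shows that the resulting error is always compensated.

### 5.1. Determinants as translations

For a point $M=(\rho,\theta)$ with $\rho\neq0$, put

$$
\kappa_M=\frac1{|\rho|},\qquad \lambda_M=\frac{\theta}{|\rho|},\qquad f_M(z)=\lambda_Mz-\kappa_M .
$$

Let $M$ be left of the vertical axis and $N$ right of it, with $\lambda_M+\lambda_N>0$. The segment $MN$ meets the axis at height $1/z(M,N)$, where $z(M,N)>0$ is the zero of the increasing function $f_M+f_N$.

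Our configuration contains *centres* $C,C',Q_0,\dots,Q_n,W_1,\dots,W_n$, all right of the axis and with $\lambda>0$. A *step* is an ordered pair $(N,N')$ of centres, and its map is $g=f_{N'}^{-1}\circ f_N$. The *block* $[i,j]$ is the sequence of steps

$$
(Q_i,C),\quad (C',W_j),\quad (C,C'),\quad (W_j,Q_i).
$$

Its composite map is $f_{Q_i}^{-1}\circ T_j\circ f_{Q_i}$, where

$$
T_j=f_{W_j}\circ f_{C'}^{-1}\circ f_C\circ f_{W_j}^{-1}\circ f_{C'}\circ f_C^{-1}.
$$

This is the hexagon of Pappus's theorem. The slopes cancel, so $T_j$ is a translation, say by $\hat v_j$. With $\hat u_i=1/\lambda_{Q_i}$, the block translates by $\hat u_i\hat v_j$.

The block $[i,j]^{-1}$ reverses both the sequence and each step. To each listed triple $(a,b,c)$ we attach the *cycle*

$$
[a,b],\ [b,c],\ [c,a],\ [0,1],\ [a,c]^{-1},\ [b,a]^{-1},\ [c,b]^{-1},\ [0,1]^{-1}.
$$

It has 32 steps $(N_k,N_k')$ with maps $g_k$. We omit the cycle from the notation. For any position of the centres,

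$$
g_{32}\circ\dots\circ g_1(z)=z+\hat D(a,b,c), \tag{4}
$$

where $\hat D$ is $D$ evaluated at $(\hat u,\hat v)$. The blocks $[0,1]^{\pm1}$ serve only to keep points apart.

### 5.2. The base position

Let $\Pi(s)=(1/s,1/s^2)$, so that $f_{\Pi(s)}(z)=z/s-s$. The *base position* of the centres is

$$
C=\Pi(1),\quad C'=\Pi(2),\quad Q_i=\Pi(3)\ (i\ge1),\quad W_j=\Pi(4),\quad Q_0=\Pi(5).
$$

With these $C,C'$ and with $W_j=\Pi(s)$, direct computation gives $\hat v_j=\tau(s):=s-3+2/s$. Note that $\tau(4)=3/2$ and $\tau'(4)>0$.

In base position, start each cycle at some $z_1$, and put $z_{k+1}=g_k(z_k)$ and $K_k=f_{N_k}(z_k)$. By (4), $z_{33}=z_1$.

**Claim 3.** Integer starting values can be found in polynomial time with the following properties. Over all cycles, the numbers $z_1,\dots,z_{32}$ are distinct and exceed $6$. The numbers $K_k$ are at least $6$. They are distinct, except that $K_{k-1}=K_k$ when step $k$ begins the second, third, sixth or seventh block of a cycle.

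*Proof of claim 3.* The blocks begin at $z_1+\frac32 t$ for $t=0,3,6,9,14,11,8,5$. Consider a block with $Q_i=\Pi(s)$, where $s\in\{3,5\}$. Let $y$ be the smaller of its two end values, and put $K=y/s-s$. Its three interior $z$-values are

$$
K+1,\quad 2K+10,\quad 4K+22,
$$

and its four $K$-values are

$$
K,\quad (K-3)/2,\quad 2K+9,\quad K+3/2.
$$

The first and last of these are the values of $f_{Q_i}$ at the two ends.

View all these numbers as affine functions of $z_1$. The seven slopes $1,1/s,2/s,4/s$ of the $z$-values are distinct, as are the six slopes $1/s,1/(2s),2/s$ of the $K$-values. Blocks with the same $s$ have different $y$. So the only identities within a cycle are the four stated ones.

Choose the starting values one cycle at a time. Each unwanted equality excludes at most one value, so one of the first $O(r)$ integers $z_1\ge100$ works. Then $K\ge15$, which gives the lower bounds. ∎

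### 5.3. The model configuration

Suppose that a solution $(u,v)$ follows the guide. We take $\varepsilon_1,\dots,\varepsilon_7>0$, each sufficiently small given the previous ones. Shrinking the unknowns to a small neighbourhood of known values is a familiar device in $\exists\mathbb R$ reductions; see Abrahamsen and Miltzow (2019).

1. For $i,j\ge1$, move $Q_i$ to $\Pi(3+\varepsilon_1u_i)$. Move $W_j$ to $\Pi(s_j)$, where $s_j$ is near $4$ and $\tau(s_j)=\frac32+\varepsilon_1v_j$. Then $\hat D=\varepsilon_1^2D<0$ on each listed triple.
2. Keep $z_1$, and redefine $z_{k+1}=g_k(z_k)+2\varepsilon_2$ and $K_k=f_{N_k}(z_k)$. For each step add the points
$$
P_k=(-1/K_k,\,0),\qquad S_k=\Pi\big(g_k(z_k)+\varepsilon_2\big).
$$
3. Add $E=(-1+\varepsilon_3,\,1-2\varepsilon_3)$ and $E'=(-1-\varepsilon_3,\,1+2\varepsilon_3)$.
4. Add $R=(-\varepsilon_4,0)$, $F=(-\varepsilon_5,\varepsilon_5)$, $Z=(0,\varepsilon_6)$ and $Z'=(0,-\varepsilon_6)$.

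The *chords* are the segments $P_kN_k$, $P_kN_k'$, $E'S_k$, $ES_k$ and $FS_k$ for every step, and $RN$ for every centre $N$.

We have $z(P_k,N_k)=z_k$ and $z(P_k,N_k')=g_k(z_k)$. Also $z((-1,1),\Pi(s))=s$. Hence, with indices modulo 32,

$$
z(P_k,N_k')<z(E',S_k)<z(E,S_k)<z(P_{k+1},N_{k+1}). \tag{5}
$$

For $k=32$, the last inequality uses $\hat D<0$.

The four numbers in (5) are close to the base value of $z_{k+1}$, so claim 3 orders these groups of four. After them come the numbers $z(R,\Pi(s))=s(s+1/\varepsilon_4)$, and then the numbers $z(F,\Pi(s))=(s+1/\varepsilon_5)/(1+1/s)$. Both expressions increase with $s$. In particular,

$$
z(R,N_k')<z(F,S_k). \tag{6}
$$

The last part of the construction is as follows.

5. Choose a height $h$ in each gap between consecutive crossings of the axis by chords. Add two *witnesses*
$$
X^-(h)=(-\varepsilon_7\exp(-h),\,h),\qquad X^+(h)=(\varepsilon_7^2\exp(-h),\,h).
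$$
Move $Z$ to $X^+(\varepsilon_6)$ and $Z'$ to $X^+(-\varepsilon_6)$. Raise $R$ and all $P_k$ onto the parabola $\theta=\varepsilon_7\rho^2$.

From left to right, the points form two parts.

- *Left part:* $E'$, $E$, the $P_k$ by increasing $K_k$, $R$, $F$, and the $X^-$ from lowest to highest.
- *Right part:* the $X^+$ from highest to lowest, $Z$, $Z'$, and the points $\Pi(s)$ by decreasing $s$.

**Claim 4.** Both parts are cups. The order of the points and the order of the chords along the axis can be computed in polynomial time from the system and the guide alone.

*Proof of claim 4.* On the left, the first slope is $-2$ and the second is close to the interval $[-6/5,-1]$. Next come the increasing, tiny negative slopes along the flat parabola. The slope of $RF$ is positive and tends to $0$ with $\varepsilon_5$. The edge from $F$ to the lowest witness is steeper than the lowest chord $FS_k$, whose slope has a positive limit as $\varepsilon_5\to0$. The witnesses lie on a steep, strictly convex curve.

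On the right, the $X^+$, $Z$ and $Z'$ lie on a decreasing strictly convex curve. The remaining points lie on $\theta=\rho^2$, and $Z'$ is close to its vertex.

The order of the chords was described above. The order of the points is given by their base values, apart from two kinds of ties. The guide orders the $Q_i$ and the $W_j$. In each tie of claim 3,

$$
K_{k-1}-K_k=f_{Q_i}(z_k)-f_{Q_{i'}}(z_k)+O(\varepsilon_2)
$$

with $i\ne i'$. This has the sign of $u_{i'}-u_i$, which the guide also supplies. ∎

The *marked pairs* are the endpoints of the chords and the six further pairs listed next.

**Claim 5.** Apart from the pair itself, the following points are strictly below the line through a marked pair, and all others are strictly above.

| Pair | Points below |
|---|---|
| $ZZ'$ | the left part |
| $RZ$ | $Z'$ |
| $RZ'$ | all $P_k$ |
| $FZ$ | $E$, all $P_k$, $R$, $Z'$ |
| $FZ'$ | $E$, all $P_k$, $R$ |
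| $E'E$ | none |
| chord $MN$ | the points between $M$ and $N$ in left-to-right order, except the witnesses higher than its crossing |

*Proof of claim 5.* At bounded heights the line $ZZ'$ has $\rho=O(\varepsilon_7^2)$, so the left part is below it. The rest of the right cup is above it by convexity.

The lines $RZ$ and $RZ'$ are small rotations of $\theta=0$ about $R$, in opposite directions. The lines $FZ$ and $FZ'$ are close to $\theta=-\rho$, which separates $E$ from $E'$. The line $E'E$ is $\theta=-2\rho-1$. These five rows can now be read from the coordinates.

Every chord passes above $Z$ and $Z'$. Either it passes above $F$, or it starts at $F$ and is steeper than $RF$. The last row follows from convexity of the two cups and the choice of the witnesses. ∎

The orders in claim 4 and the table in claim 5 make sense whether or not the system has a solution. We use them to define $A$. Its rows are the named points, in order. Each marked pair contributes four columns, one for each 0/1 pattern on the pair. On every other point, these columns have a $1$ exactly when the point is listed as below.

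In the model, small perturbations of the line through the pair draw all four columns. This proves (i).

### 5.4. Arbitrary drawings

Take any drawing of $A$ and a marked pair $MN$. Of its four lines, the two passing above $N$ have a convex combination through $M$, and so do the two passing below $N$. A further convex combination passes through both points. So the line $MN$ satisfies the table of claim 5.

The triple $(Z,Z',R)$ is therefore clockwise, and the affine map sending it to

$$
Z=(0,0),\qquad Z'=(0,-1),\qquad R=(-1,0)
$$

preserves orientation. We work in these coordinates. The left part has $\rho<0$. The right part, apart from $Z$ and $Z'$, has $\rho>0$. So "above" and "below" keep their meaning for the chords and for $RZ$, $RZ'$, $FZ$ and $FZ'$.

The row $RZ$ gives $\lambda_M>0$ for all $M\notin\{R,Z,Z'\}$, while $\lambda_R=0$. Each segment $X^-(h)X^+(h)$ meets the axis strictly between the two chords that its witnesses separate. The chords thus cross the axis in the prescribed order, so (5) and (6) hold.

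For left points $M$ and $N$, the point $M$ is below the line through $N$ and $(0,y)$ exactly when $\lambda_M-y\kappa_M<\lambda_N-y\kappa_N$. The rows $RZ'$, $FZ$ and $FZ'$ therefore give

$$
\lambda_{P_k}+\kappa_{P_k}<\kappa_R,\qquad \lambda_E<\lambda_F,\qquad \lambda_F+\kappa_F<\lambda_{E'}+\kappa_{E'}. \tag{7}
$$

Let $Y$ be the point where $P_kN_k$ crosses the axis. By the row $E'E$, the triples $(E',E,P_k)$ and $(E',E,N_k)$ are counterclockwise, and hence so is $(E',E,Y)$. So $E'$ is above the line $EY$, which means

$$
f_{E'}(z)>f_E(z)\quad\text{at } z=z(P_k,N_k). \tag{8}
$$

**Claim 6.** For every step, $z(E,S_k)>g_k\big(z(P_k,N_k)\big)$.

> Seen from $R$, the gap $ZZ'$ limits the bending of the left cup. Seen from $F$, it forces $E$ and $E'$ far enough apart to pay for that bending.

*Proof of claim 6.* Drop the index $k$, and write

$$
z=z(P,N),\quad z'=z(P,N'),\quad z''=z(E,S),\quad z_0=z(R,N').
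$$

Then $f_N(z)=\kappa_P-\lambda_Pz$, $\ f_{N'}(z')=\kappa_P-\lambda_Pz'$ and $f_{N'}(z_0)=\kappa_R$.

Suppose that the claim fails, so that $f_{N'}(z'')\le f_N(z)$. Subtracting $f_{N'}(z')$ gives

$$
\lambda_{N'}(z''-z')\le\lambda_P(z'-z).
$$

By (5), $z''>z'$, and so $z'>z$. By (7),

$$
\lambda_P(1+z)<\kappa_R-\kappa_P+\lambda_Pz=f_{N'}(z_0)-f_N(z)\le\lambda_{N'}(z_0-z'').
$$

Together these give

$$
\frac{z''-z'}{z'-z}\le\frac{\lambda_P}{\lambda_{N'}}<\frac{z_0-z''}{1+z}. \tag{9}
$$

Now put $d=\lambda_E+\lambda_S>0$ and $\gamma=\lambda_{E'}-\lambda_E$. The function $f_E+f_S$ is $y\mapsto d(y-z'')$, and $f_{E'}-f_E$ has slope $\gamma$. By (5), $(f_{E'}+f_S)(z')<0$. With (8), this gives

$$
d(z''-z')>(f_{E'}-f_E)(z')>\gamma(z'-z).
$$

By (6), $(f_F+f_S)(z_0)<0$. With (7) and then (8), this gives

$$
d(z_0-z'')<(f_E-f_F)(z_0)<\kappa_F-\kappa_E<\gamma+\kappa_{E'}-\kappa_E<\gamma(1+z).
$$

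Hence

$$
\frac{z_0-z''}{1+z}<\frac{\gamma}{d}<\frac{z''-z'}{z'-z},
$$

which contradicts (9). ∎

Claim 6 and (5) give $z(P_{k+1},N_{k+1})>g_k(z(P_k,N_k))$ all around each cycle. The maps $g_k$ are increasing, so (4) forces $\hat D(a,b,c)<0$. Thus $(\hat u,\hat v)$ is a solution.

In the original drawing, $\hat u_i$ is a rational function of $Z,Z',R,Q_i$, and $\hat v_j$ is a rational function of $Z,Z',R,C,C',W_j$. This proves (ii) and the lemma.

## 6. From drawings to markets

We extend $A$ to a table $T$. Insert a new row $O$ between the two parts, and let $m$ be the resulting number of rows. There are two kinds of columns.

- The *test* columns have a $0$ in row $O$. They are the columns of $A$, together with the indicators of every nonempty initial or final segment of the rows of $A$.
- The *steering* columns are the indicators of rows $k,\dots,m$ of $T$, for $k=1,\dots,m$.

Call a realization *strict* if every row comes from (2) with $\ell=1$ and no $\alpha_i+\rho-\theta\beta_i$ equal to zero.

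**Claim 7.** If $A$ has a drawing by two cups, then $T$ is strictly realized by a market with one negative beta and all other betas positive.

*Proof of claim 7.* The additional test columns are drawn by steep or high lines. Place $O$ horizontally between the cups. Take it so high that it is above all test lines and extends each cup to a larger cup. The polygon through all the points $(\rho_j,\theta_j)$ is then convex at every interior vertex except $O$, where it is concave.

Add an affine function of $\rho$ to $\theta$ so that $\theta_1$, the slope of the first edge and the slopes of all test lines are positive. Extend the polygon to a point $(\rho_0,0)$ far to the left, and horizontally beyond it. If $c_k$ is the change of slope at $\rho_{k-1}$, then

$$
\theta_j=\sum_{k\le j}c_k(\rho_j-\rho_{k-1}). \tag{10}
$$

Exactly one $c_k$ is negative, and the others are positive.

Take $\sigma=1$ and a small $\varepsilon>0$. Each test line defines $\alpha_i$ and $\beta_i>0$, and we put $\delta_i^2=1/\varepsilon$. Give steering asset $k$ the parameters

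$$
\alpha_k=-\rho_{k-1}-\varepsilon,\qquad \beta_k=\varepsilon^2\operatorname{sign}c_k .
$$

Then $\alpha_k+\rho_j-\theta_j\beta_k$ is positive for $j\ge k$ and negative for $j<k$.

It remains to satisfy $\theta_j=\langle\beta,w_j\rangle$ for every $j$. These equations form a triangular linear system in the steering unknowns $y_k=\beta_k/\delta_k^2$. As $\varepsilon\to0$, it tends to the nonsingular system (10). So $y_k$ has the sign of $c_k$ for small $\varepsilon$, and we may put $\delta_k^2=\beta_k/y_k>0$. ∎

**Claim 8.** If any market realizes $T$, whatever the signs of its betas, then $A$ has a drawing.

*Proof of claim 8.* By (2), each row has a vector $(\ell,\eta,\theta)$ and each column a linear form $\ell\alpha_i+\eta-\theta\beta_i$. The form is positive exactly where the entry is $1$. After lowering each $\eta$ slightly, it is negative where the entry is $0$.

One column consists of ones, and another consists of ones except at $O$. A positive combination $\omega$ of their forms vanishes at $O$ and is positive on all other rows. Choose new linear coordinates $(\rho,\theta,\omega)$ with $O=(0,1,0)$, and scale the other rows to $\omega=1$. Each test form is negative at $O$, so it becomes a positive multiple of $L(\rho)-\theta$ with $L$ affine.

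Consider the lines of an initial segment and of the complementary final segment. Their difference is an affine function of $\rho$ that is positive on the first segment and negative on the second. This holds for every cut, so the $\rho_j$ are strictly monotone. Reflecting $\rho$ if necessary gives a drawing. ∎

**Coordinates from orientations.** Suppose that points $U,V$ satisfy $D(U,V,Y)>0$ for all other points $Y$, one of which is $o$. Put

$$
Y^*=\frac{\big(D(V,o,Y),\ D(o,U,Y)\big)}{D(U,V,Y)}. \tag{11}
$$

In the homogeneous basis $U,V,o$, the point $Y$ is a positive multiple of $(Y^*,1)$. So (11) preserves orientations and sends $o$ to the origin. The signs of $D(V,Y_1,Y_2)$ and $-D(U,Y_1,Y_2)$ are those of the two coordinates of $Y_2^*-Y_1^*$.

Conversely, take any points with distinct first coordinates and distinct second coordinates. Add $U=(t,v_0)$ and $V=(u_0,t)$, where $u_0,v_0$ are smaller than all coordinates and $t$ is large. The same sign rules then hold with $Y$ in place of $Y^*$.

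*Proof of Theorem 4.1(a).* The problem lies in $\exists\mathbb R$ by (2).

For hardness, regard an instance of the Mnëv–Shor problem as a system. If it has a solution, an edge of the convex hull gives labels $U,V$ as above, and such labels can be found from the prescribed orientations. Apply (11) and then the converse construction. This gives a solution whose two coordinate orders are determined by the orientations, and we take those orders as the guide. If there are no such labels, or the comparisons do not form linear orders, there is no solution and any guide will do.

By Lemma 4.2 and claims 7 and 8, a solvable instance gives a table realized with exactly one negative beta. An unsolvable instance gives a table realized by no market. ∎

The *sign rank* of a 0/1 matrix is the least rank of a real matrix that is positive at its ones and negative at its zeros.

**Corollary.** *Deciding whether the sign rank is at most $3$ is $\exists\mathbb R$-complete, even when each column has at most two runs of ones.*

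*Proof.* By claim 5, the columns of $T$ have this form. Claim 7 gives sign rank at most $3$, and the proof of claim 8 uses nothing more. ∎

With one run per column the sign rank is always at most $3$, as points on a parabola show.

## 7. Tables that need long numbers

We prove Theorem 4.1(b) by repeated squaring, an idea that Goodman, Pollack and Sturmfels (1989) used for unrestricted point sets. After adding two points $U,V$, a system can prescribe both orientations and comparisons of the coordinates (11). We write these coordinates as $u(\cdot)$ and $v(\cdot)$.

Require a point to have positive coordinates, and rescale the axes so that it is $(1,1)$. The line through it and $o$ is the *diagonal*. Impose the following $O(n)$ conditions.

1. Points $q,q'$ satisfy $u(q)<0<v(q)<1$ and $v(q')<0<u(q')<1$.
2. Points $a_0,\dots,a_n$ have positive coordinates, and $a_0$ is above the diagonal and below the line $qq'$.
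3. For $k<n$, a point $b_k$ satisfies $0<u(b_k)<u(a_k)$ and $v(b_k)>1$. A point $c_k$ is below the diagonal, with $u(c_k)<u(a_k)$.
4. For $k<n$, the point $a_{k+1}$ is above the line $ob_k$, and $v(a_{k+1})<v(c_k)$.

These conditions can be met one point at a time, with distinct coordinates. Add $U,V$ as in Section 6, and use the resulting solution to define the guide.

In every solution, conditions 1 and 2 give $u(a_0)<1/2$. Conditions 3 and 4 give

$$
u(a_{k+1})<v(a_{k+1})\frac{u(b_k)}{v(b_k)}<u(a_k)^2 .
$$

Hence $0<u(a_n)<2^{-2^n}$.

The table $T$ of this system has $O(n)$ columns, and no more rows than columns. Given a large $p$, take $n$ proportional to $p$ and pad $T$ with zero columns. The extra assets get positive betas and very negative alphas. By claim 7, the table is strictly realized with one negative beta and all other betas positive.

Suppose a rational market of size $B$ realizes it. For each row, (2) with the prescribed support is a feasible system of linear equations and inequalities. It therefore has a rational solution of size polynomial in $B$. Claim 8, Lemma 4.2(ii) and (11) produce $u(a_n)$ from these numbers by a bounded number of rational operations. So $u(a_n)$ has size polynomial in $B$. Its denominator exceeds $2^{2^n}$, and therefore $B\ge2^{cp}$ for an absolute constant $c>0$.

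It remains to show that a rational market exists.

**Claim 9.** If an $m\times p$ table is strictly realized by a market with nonzero betas, then it is realized by a rational market of size $2^{O(m+p)}$ with the same signs of the betas.

*Proof of claim 9.* If $J$ is the support of row $j$, then (2) gives

$$
\theta_j=\frac{\sum_{i\in J}\beta_i(\alpha_i+\rho_j)/\delta_i^2}{1/\sigma^2+\sum_{i\in J}\beta_i^2/\delta_i^2}.
$$

Substitute this into the sign conditions on $\alpha_i+\rho_j-\theta_j\beta_i$, and clear the positive denominator. Strict realization with given signs of the betas becomes a system of strict inequalities in the $3p+m+1$ variables $\alpha_i,\beta_i,1/\delta_i^2,1/\sigma^2,\rho_j$. They have degree at most $4$ and bounded integer coefficients.

By Basu, Pollack and Roy (1996), a nonempty subset of $\mathbf R^k$ defined by strict inequalities of degree at most $d$, with $b$-bit integer coefficients, contains a rational point of bit size $b\,d^{O(k)}$. The claim follows. ∎

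This completes the proof of Theorem 4.1. Since $m\le p$, it also shows that the smallest rational markets realizing our tables have size $2^{\Theta(p)}$.
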